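\documentclass[preprint,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dg}{\mathtt{deg}}
\newcommand{\card}{\mathtt{card}}
\newcommand{\ws}{\mathtt{ws}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{A Sharp Kraft Inequality for Prioritized Subset Comparisons with Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how the degree of the interactions limits the size of a preference model on subsets. We consider prioritized (lexicographic) models whose levels are arbitrary $k$-additive functions. If level $i$ decides the comparison of two independent uniform subsets with probability $p_i$, we prove that $\sum_i p_i^\alpha\le(2^\alpha-1)^{-k}$ for all $\alpha\in(0,1]$. This is a case of a Kraft-type inequality for polynomials over any field, which can hold with equality. It follows that the deciding level has at most $2k$ bits of entropy, and that $6^k/\varepsilon$ of the levels reproduce all but a fraction $\varepsilon$ of the comparisons, whatever the numbers of elements, levels and parameters. For fixed $\varepsilon\le1/100$, the number of levels needed in the worst case is $4^{k+o(k)}$. This extends the decision list compression theorem of Lovett, Wu and Zhang from conjunctions to all low-degree polynomials, and determines its exponent. For a $k$-additive utility with arbitrary real parameters and no priorities, we show that the nonzero utility differences lie in $(2+\ln(1/\varepsilon)/k)^{O(k)}$ binary orders of magnitude, except on a fraction $\varepsilon$ of the pairs. We also draw consequences for robust ordinal regression from indifference statements, including statements with errors.
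\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A preference over the subsets of $n$ elements can always be described by giving a value to every group of interacting elements. Such a description is useful only if it is short. Gilbert, Ouaguenouni, \"Ozt\"urk and Spanjaard~\cite{GOOS} therefore base their predictions on the simplest $\theta$-additive models that fit the data. They measure simplicity first by the \emph{degree} $k$, the size of the largest interaction, and then by the number of parameters. This raises the question of how far the first measure controls the second.

Some restriction is needed. The utility $f(A)=|A|$ has degree one, and no model involving a bounded number of elements approximates it as $n$ grows. Here the model is large because many effects of equal importance compensate one another. A model can also be large because it contains many effects of unequal importance, each of which breaks the ties left by the previous ones. This happens, for example, when a Decision Maker (DM):
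\begin{itemize}[noitemsep,topsep=2pt]
\item counts the satisfied goals of highest priority, then those of the next priority, and so on;
\item compares teams by a sequence of scores, each involving synergies;
\item uses a single utility whose parameters have very different magnitudes.
\end{itemize}
For fixed $k$, a model may contain of the order of $n^k$ priority levels, none of them redundant.

\paragraph{Objective of the paper}
We show that this second source of complexity is controlled by the degree alone, once a small fraction of the comparisons may be lost.

First, we consider models given by a sequence of levels, each an arbitrary function of degree at most $k$. If $p_i$ is the fraction of the pairs of subsets that are decided at level $i$, then
\begin{equation}\label{eq:intro}
\sum_i p_i^{\alpha}\le(2^\alpha-1)^{-k}\qquad\text{for all }\alpha\in(0,1].
\end{equation}
This follows from Theorem~\ref{th:kraft}, an inequality for polynomials over an arbitrary field. As a consequence, deleting all but $6^k/\varepsilon$ well-chosen levels changes at most a fraction $\varepsilon$ of the comparisons (Theorem~\ref{th:prune}). If every level has at most $b$ parameters, at most $6^kb/\varepsilon$ parameters remain. Finer versions of the bound have the optimal growth rates: $4^{k+o(k)}$ for small fixed $\varepsilon$, and $(\ln(1/\varepsilon))^k$ for fixed $k$.

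Second, we drop the priorities. For any utility $f$ of degree $k$, the nonzero differences $f(A)-f(B)$ fall in $(2+\ln(1/\varepsilon)/k)^{O(k)}$ binary orders of magnitude, apart from a fraction $\varepsilon$ of the pairs (Theorem~\ref{th:scales}). This is a statement about magnitudes. By the example $f(A)=|A|$, it cannot be turned into a bound on the number of parameters.

\paragraph{Comparison setting}
Unless stated otherwise, the two subsets to be compared are independent and uniformly distributed. Theorems~\ref{th:kraft} and~\ref{th:prune} also cover product distributions whose marginals are bounded away from $0$ and $1$. The results are structural: we do not propose an elicitation algorithm.

\paragraph{Organization of the paper}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} introduces prioritized models. Section~\ref{sec:kraft} proves the inequality, the pruning theorem and their optimality. Section~\ref{sec:scales} deals with arbitrary real parameters. Section~\ref{sec:ror} gives two consequences for robust ordinal regression.

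\section{Related work}\label{sec:related}

Lexicographic preferences are a classical subject in decision theory, surveyed by Fishburn~\cite{Fishburn}. They also appear in reasoning with prioritized formulas~\cite{Benferhat} and in preference learning~\cite{SM}. Interactions in subset choice were studied by Fishburn and LaValle~\cite{FL}, and the $\theta$-additive model of~\cite{GOOS} combines their approach with robust ordinal regression~\cite{GMS}. Balcan, Vitercik and White~\cite{BVW} give sample bounds for learning such set functions from comparisons.

The closest results come from the theory of Boolean functions. Gopalan, Meka and Reingold~\cite{GMR} showed that a DNF of width $k$ is $\varepsilon$-close to one with $(k\log(1/\varepsilon))^{O(k)}$ terms. Lovett and Zhang~\cite{LZ} obtained $(1/\varepsilon)^{O(k)}$ terms. Lovett, Wu and Zhang~\cite{LWZ} then proved that a decision list whose rules are conjunctions of at most $k$ literals is $\varepsilon$-close to a sublist of $(2+\log(1/\varepsilon)/k)^{O(k)}$ rules, which is tight up to the constant in the exponent. Their proof uses random restrictions, and relies on the fact that a rule can be satisfied by fixing $k$ variables.

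A level of a prioritized model may involve every element, and may leave a tie because its parameters cancel. A level with $b$ parameters can be expanded into conjunctions of width $2bk$, so that~\cite{LWZ} gives $2^{O(bk)}$ levels for fixed $\varepsilon$. Our bound does not depend on $b$. For conjunctions, it also replaces the unspecified constant in the exponent by the best possible one.

For general real polynomials, bounds that do not depend on the dimension usually come from the regularity lemma of Diakonikolas, Servedio, Tan and Wan~\cite{DSTW}. In its application to threshold functions, it splits the cube into $2^{(k/\varepsilon)^{O(k)}}$ parts. Diakonikolas and Kane~\cite{DK} study chains of common zero sets of low-degree polynomials, up to sets of small measure. They bound the length of such chains independently of the dimension, as a step towards a theorem with an Ackermann-type bound. We are not aware of an earlier bound polynomial in $2^k/\varepsilon$ in the generality of Theorem~\ref{th:prune} or Theorem~\ref{th:scales}.

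Several of our tools are known. The monomial family in Lemma~\ref{lem:basis} is the family of lexicographic standard monomials~\cite{ARS,FRR}. The estimate of its weight is a form of a classical inequality for monotone events~\cite[Chapter~2]{Grimmett}. Counting low-degree functions on subsets of the cube is central to the work of Keevash and Sudakov~\cite{KS} and of Nie and Wang~\cite{NW}. The step we add is to multiply a separate monomial family by each level and to match the products with distinct monomials. In Section~\ref{sec:scales}, we use random subcubes analysed by hypercontractivity, as do Amireddy et al.~\cite{ABPSS}. We also use a weak form of a lemma of Goemans on geometrically decreasing subset sums (see~\cite{Radzik}).

\section{From the $\theta$-additive model to prioritized models}\label{sec:model}

Let $\cF=\{a_1,\dots,a_n\}$ be the set of elements. We identify a subset of $\cF$ with its characteristic vector, and a pair of subsets with a point of $\{0,1\}^{2n}$. We write $[N]=\{1,\dots,N\}$ and $x_S=\prod_{j\in S}x_j$. Over any field, every function on $\{0,1\}^N$ is a unique linear combination of the monomials $x_S$. Its degree is the largest size of a set $S$ with a nonzero coefficient. Throughout, $k\ge1$ is an integer.

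\subsection{The $\theta$-additive model}

For $\theta\subseteq2^{\cF}$, a function is \emph{$\theta$-additive}~\cite{GOOS} if it has the form
\[
f(A)=\sum_{S\in\theta,\ S\subseteq A}v_S
\]
with real parameters $v_S$. The three measures of simplicity used in~\cite{GOOS} are
\[
\dg(\theta)=\max_{S\in\theta}|S|,\qquad \card(\theta)=|\theta|,\qquad \ws(\theta)=\sum_{S\in\theta}|S|.
\]
The function $f$ is \emph{$k$-additive} if $\dg(\theta)\le k$. In that case
\[
\Delta f(A,B)=f(A)-f(B)
\]
is a polynomial of degree at most $k$ on $\{0,1\}^{2n}$.

\subsection{Prioritized models}

\begin{definition}
A \emph{prioritized model} is a sequence $(f_1,\dots,f_L)$ of \emph{levels}, where $f_i$ is $\theta_i$-additive. Its degree is $\max_i\dg(\theta_i)$. Level $i$ \emph{decides} the pair $(A,B)$ if $i$ is the first index with $f_i(A)\ne f_i(B)$, and the subset with the larger value is then preferred. If no level decides, $A$ and $B$ are indifferent. A \emph{submodel} is a subsequence of the levels.
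\end{definition}

For a large enough constant $C$, the utility $\sum_iC^{-i}f_i$ represents the same preferences. A prioritized model is thus a $\theta$-additive model with $\theta=\bigcup_i\theta_i$, and a submodel uses a subset of $\theta$. Two models \emph{disagree} on $(A,B)$ if they give different outcomes among $A\succ B$, $B\succ A$ and indifference.

\begin{example}
Let $n=4$, $f_1=x_1x_2+x_3x_4$ and $f_2=x_1-x_4$. The subsets $A=\{a_1,a_2\}$ and $B=\{a_3,a_4\}$ are tied at the first level, although they benefit from different synergies. The second level decides, and $A\succ B$.
\end{example}

The only property of the deciding levels that we use is the following.

\begin{definition}
Let $\K$ be a field. Sets $Y_1,\dots,Y_L\subseteq\{0,1\}^N$ and functions $g_1,\dots,g_L:\{0,1\}^N\to\K$ form a \emph{triangular system} if each $g_i$ is nonzero at every point of $Y_i$ and vanishes on $Y_j$ for all $j>i$.
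\end{definition}

A prioritized model gives a triangular system with $N=2n$: take $g_i=\Delta f_i$, and let $Y_i$ be the set of pairs decided by level $i$. The indifferent pairs can be appended as a last set, with the constant function $1$.

\section{Pruning a model by using a Kraft inequality}\label{sec:kraft}

This section is organized as follows:

\noindent$\bullet$ We attach to every set $Y$ a family of monomials that are independent on $Y$, and we bound its weight from below (Subsection~\ref{sec:basis}).

\noindent$\bullet$ We combine the families of a triangular system, which yields the inequality (Subsection~\ref{sec:ineq}).

\noindent$\bullet$ We deduce the pruning theorem (Subsection~\ref{sec:prune}) and prove matching lower bounds (Subsection~\ref{sec:opt}).

\subsection{A family of monomials for each set}\label{sec:basis}

Let $\mu$ be a product distribution on $\{0,1\}^N$, and let $c_j$ be the probability of the more likely value of coordinate $j$. Fix $\alpha\in(0,1]$. Let $\nu$ be the distribution of a random subset of $[N]$ from which each $j$ is absent with probability $c_j^\alpha$, independently.

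\begin{lemma}\label{lem:basis}
For every $Y\subseteq\{0,1\}^N$ there is a family $\cB(Y)$ of subsets of $[N]$ such that:
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item the monomials $x_S$, $S\in\cB(Y)$, are linearly independent as functions on $Y$, over every field;
\item $\nu(\cB(Y))\ge\mu(Y)^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $N$. For $N=0$ the cube is a single point. We take $\cB(Y)=\{\emptyset\}$ if $Y$ contains it, and the empty family otherwise.

For $N\ge1$, let $U\subseteq\{0,1\}^{N-1}$ be the set of points with at least one extension in $Y$. Let $W\subseteq U$ be the set of points with both extensions in $Y$. Define
\[
\cB(Y)=\cB(U)\cup\{S\cup\{N\}:S\in\cB(W)\}.
\]

$(i)$ A linear combination of these monomials has the form $P+x_NQ$, where $P$ uses the monomials of $\cB(U)$ and $Q$ those of $\cB(W)$. Suppose that it vanishes on $Y$. Comparing the two extensions of a point of $W$ shows that $Q$ vanishes on $W$, so its coefficients are zero. Then $P$ vanishes on $U$, so its coefficients are zero too.

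$(ii)$ Write $c=c_N$. Let $u\ge w$ be the probabilities of $U$ and $W$ under the first $N-1$ coordinates of $\mu$. A point of $U\setminus W$ has exactly one extension in $Y$, so
\[
\mu(Y)\le w+c(u-w)=cu+(1-c)w.
\]
The function $t\mapsto t^\alpha$ is concave. Its increment over an interval of length $(1-c)w$ is therefore no larger when the interval starts at $cu$ than when it starts at $cw$:
\[
\bigl(cu+(1-c)w\bigr)^\alpha-(cu)^\alpha\le w^\alpha-(cw)^\alpha.
\]
Hence $\mu(Y)^\alpha\le c^\alpha u^\alpha+(1-c^\alpha)w^\alpha$. By induction and the definition of $\nu$, the right-hand side is at most $\nu(\cB(Y))$.
\end{proof}

\subsection{The inequality}\label{sec:ineq}

\begin{theorem}\label{th:kraft}
Let $(Y_i,g_i)_{i\le L}$ be a triangular system on $\{0,1\}^N$ over any field, where $g_i$ has degree at most $k_i$. If $\mu$ is the uniform distribution, then for every $\alpha\in(0,1]$,
\begin{equation}\label{eq:kraft}
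\sum_{i=1}^L(2^\alpha-1)^{k_i}\,\mu(Y_i)^\alpha\le1.
\end{equation}
More generally, if $\mu$ is a product distribution with all marginals in $[\beta,1-\beta]$, where $0<\beta\le1/2$, the same holds with $2^\alpha-1$ replaced by $(1-\beta)^{-\alpha}-1$.
\end{theorem}

\begin{proof}
Put $z=(1-\beta)^{-\alpha}-1$, so that $0<z\le1$. The uniform case is $\beta=1/2$.

We first show that the functions
\[
g_i\,x_S\qquad(1\le i\le L,\ S\in\cB(Y_i))
\]
are linearly independent on the cube. Suppose that $\sum_ig_iP_i=0$, where $P_i$ is a combination of the monomials of $\cB(Y_i)$. Suppose also that some coefficient is nonzero, and let $i$ be the largest index for which $P_i$ has one. The functions $g_j$ with $j<i$ vanish on $Y_i$, so $g_iP_i$ vanishes on $Y_i$. Since $g_i$ has no zero there, $P_i$ vanishes on $Y_i$. This contradicts Lemma~\ref{lem:basis}$(i)$.

Now expand each function $g_ix_S$ in the monomial basis. This gives a matrix with independent rows indexed by the pairs $(i,S)$, and with columns indexed by the subsets of $[N]$. Choose a nonsingular square submatrix containing all the rows, and a nonzero term in the expansion of its determinant. This term defines an injective map $\varphi$ from rows to columns such that $x_{\varphi(i,S)}$ occurs in $g_ix_S$.

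On the cube, $x_Tx_S=x_{S\cup T}$. The set $\varphi(i,S)$ is thus obtained by adding at most $k_i$ elements to $S$. Adding an element $j$ multiplies the $\nu$-probability of a set by $c_j^{-\alpha}-1\ge z$. Since $z\le1$, it follows that $\nu(\varphi(i,S))\ge z^{k_i}\nu(S)$. By the injectivity of $\varphi$ and Lemma~\ref{lem:basis}$(ii)$,
\[
1\ge\sum_i\sum_{S\in\cB(Y_i)}\nu(\varphi(i,S))
\ge\sum_iz^{k_i}\nu(\cB(Y_i))
\ge\sum_iz^{k_i}\mu(Y_i)^\alpha.\qedhere
\]
\end{proof}

Inequality~\eqref{eq:intro} is the case $g_i=\Delta f_i$ and $k_i=k$. In~\eqref{eq:kraft}, degrees play the role that codeword lengths play in Kraft's inequality, and they bound an entropy in the same way.

\begin{corollary}\label{cor:entropy}
If the sets of a triangular system partition the cube and have uniform probabilities $p_i$, then
\[
\sum_ip_i\log_2\frac1{p_i}\le2\sum_ip_ik_i.
\]
In particular, the deciding level in a prioritized model of degree at most $k$ has entropy at most $2k$ bits, counting indifference as one more outcome.
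\end{corollary}

\begin{proof}
Discard the empty sets, and let $F(\alpha)$ be the left-hand side of~\eqref{eq:kraft}. We have $F(1)=1$ and $F\le1$ on $(0,1]$. Hence
\[
0\le F'(1)=\sum_ip_i\,(2k_i\ln2+\ln p_i).\qedhere
\]
\end{proof}

\subsection{Deleting levels}\label{sec:prune}

\begin{theorem}\label{th:prune}
Let $\varepsilon\in(0,1)$ and $\lambda=\ln(1/\varepsilon)$. Every prioritized model of degree at most $k$ has a submodel that disagrees with it on at most a fraction $\varepsilon$ of the pairs, and whose number of levels is at most each of the following:
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $(3+2\sqrt2)^k/\varepsilon$, which is less than $6^k/\varepsilon$;
\item $\bigl(16(1+\lambda/k)\bigr)^k$;
\item $4^ke^{3\sqrt{k\lambda}}$, provided that $\lambda\le k$.
\end{enumerate}
If pairs are drawn from a product distribution with marginals in $[\beta,1-\beta]$, some submodel with at most $(2/\beta)^{2k}/\varepsilon$ levels disagrees with probability at most $\varepsilon$.
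\end{theorem}

\begin{proof}
Fix $\alpha\in(0,1)$. Let $z$ be as in the previous proof, and put $M=z^{-k}$. If level $i$ decides with probability $p_i$, then $\sum_ip_i^\alpha\le M$ by Theorem~\ref{th:kraft}. Keep the levels with $p_i>\delta$, where $\delta=(\varepsilon/M)^{1/(1-\alpha)}$.

A pair decided by a kept level is decided in the same way by the submodel, and an indifferent pair stays indifferent. The probability of disagreement is thus at most
\[
\sum_{i:\,p_i\le\delta}p_i\le\delta^{1-\alpha}M=\varepsilon.
\]
The number of kept levels is at most
\begin{equation}\label{eq:count}
M\delta^{-\alpha}=z^{-k/(1-\alpha)}\,e^{\lambda\alpha/(1-\alpha)}.
\end{equation}
A smallest submodel with disagreement at most $\varepsilon$ satisfies this bound for every $\alpha$, and it remains to choose $\alpha$.

$(i)$ Take $\alpha=1/2$. In the uniform case, $z^{-2}=3+2\sqrt2$. For a product distribution, $z=(1-\beta)^{-1/2}-1\ge\beta/2$, which gives the last assertion.

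$(ii)$ If $\lambda\le k$, the bound in $(i)$ is at most $((3+2\sqrt2)e)^k\le16^k$. If $\lambda>k$, take $\alpha=k/(k+\lambda)<1/2$. The second factor in~\eqref{eq:count} is then $e^k$. Since $z\ge\alpha\ln2$,
\[
z^{-1/(1-\alpha)}\le(\ln2)^{-2}(1+\lambda/k)^{1+k/\lambda}\le e\,(\ln2)^{-2}(1+\lambda/k).
\]
We conclude by noting that $e^2(\ln2)^{-2}<16$.

$(iii)$ Write $\alpha=1-\gamma$ and $\psi(\gamma)=-\ln(2^{1-\gamma}-1)$. Then $\psi(0)=0$ and $\psi'(0)=\ln4$. With $y=2^{1-\gamma}$, we have $\psi''(\gamma)=(\ln2)^2y/(y-1)^2\le4$ for $0\le\gamma\le1/2$. On this interval $\psi(\gamma)\le\gamma\ln4+2\gamma^2$, so the logarithm of~\eqref{eq:count} is at most $k\ln4+2k\gamma+\lambda/\gamma$. Take $\gamma=\frac12\sqrt{\lambda/k}$.
\end{proof}

In particular, if each level has at most $b$ parameters, there is a $\theta'$-additive model with $\theta'\subseteq\theta$ and $\card(\theta')\le6^kb/\varepsilon$ that is wrong on at most a fraction $\varepsilon$ of the pairs.

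The proof uses only the triangular system. It therefore applies to any \emph{polynomial decision list}, that is, a sequence of rules ``if $g_i(x)\ne0$, output $o_i$'' followed by a default output.

\begin{corollary}\label{cor:lists}
Let $T$ be any of the bounds $(i)$--$(iii)$ of Theorem~\ref{th:prune}, with $\lambda\le k$ in case $(iii)$, and use the uniform measure on $\{0,1\}^N$.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item A polynomial decision list of degree at most $k$, over any field, agrees with a sublist of at most $T$ rules outside a set of measure $\varepsilon$.
\item A system of equations of degree at most $k$, over any field, has a subsystem of at most $T$ equations whose additional solutions in the cube have measure at most $\varepsilon$.
\item In any family of affine subspaces of $\mathbb{F}_2^N$ of codimension at most $k$, some $T$ or fewer members cover the union up to measure $\varepsilon$.
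\end{enumerate}
\end{corollary}

\begin{proof}
For $(a)$, let $Y_i$ be the set of points where rule $i$ is the first to apply, and repeat the proof of Theorem~\ref{th:prune}. For $(b)$, give every rule the output $1$ and take $0$ as the default. For $(c)$, do the same with the indicators of the subspaces, each of which is a product of at most $k$ affine forms over $\mathbb{F}_2$.
\end{proof}

A conjunction of $k$ literals has degree $k$, so $(a)$ contains the theorem of Lovett, Wu and Zhang~\cite{LWZ}.

\subsection{Optimality}\label{sec:opt}

The examples below are variations on the list of all conjunctions of a given size, a standard example in DNF sparsification.

\begin{proposition}\label{prop:opt}
The following hold under the uniform distribution.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item For all $N\ge k$, there is a triangular system on $\{0,1\}^N$ with $\max_ik_i=k$ for which~\eqref{eq:kraft} is an equality for every $\alpha$.
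\item For all large $k$, there is a prioritized model of degree $k$, with two parameters per level, that disagrees on more than a fraction $1/100$ of the pairs with every submodel of fewer than $4^k/32$ levels. It also does so with every $\theta'$-additive model such that $\ws(\theta')<4^k/32$.
\item For $m\ge k$ and $\varepsilon<4^{-m}$, there is a prioritized model of degree $k$ for which every submodel with disagreement at most $\varepsilon$ has at least $(m/k)^k$ levels.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ List the $k$-subsets $S$ of $[N]$ by nondecreasing value of $\max S$. Let $Y_S$ be the set of points whose first $k$ ones are at the positions of $S$. Then list the smaller subsets $S$ by nonincreasing size, and let $Y_S$ consist of the characteristic vector of $S$. With $g_S=x_S$ and $k_S=|S|$, this is a triangular system whose sets partition the cube.

Each $Y_S$ is a subcube that fixes some number $\ell$ of coordinates, $|S|$ of them to one. Its term in~\eqref{eq:kraft} is
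\[
(2^\alpha-1)^{|S|}\,2^{-\alpha\ell}=(1-2^{-\alpha})^{|S|}(2^{-\alpha})^{\ell-|S|}.
\]
This is the probability of $Y_S$ when each coordinate equals one with probability $1-2^{-\alpha}$, independently. The terms therefore sum to $1$.

$(ii)$ Put $r=k-1$ and $m=2r+\lceil\sqrt r\rceil$. The elements are those of $[m]$, together with one private element $y_S$ for each $r$-subset $S$ of $[m]$. The levels are $f_S=x_S(2y_S-1)$, listed by nondecreasing value of $\max S$.

Let $\tau$ be the probability that a uniform subset of $[m]$ has fewer than $r$ elements. By the central limit theorem, $\tau$ tends to $\Phi(-1/\sqrt2)\in(0.23,0.25)$, where $\Phi$ is the standard normal distribution function. Let $E_S$ be the set of pairs $(A,B)$ such that the $r$ smallest elements of $A\cap[m]$ form $S$ and $|B\cap[m]|<r$. These sets are disjoint, and $E_S$ has probability $2^{-\max S}\tau$.

On $E_S$ the deciding level is $f_S$. We have $A\succ B$ if $y_S\in A$, and $B\succ A$ otherwise. Adding or removing $y_S$ in $A$ preserves $E_S$ and reverses the preference. A model that does not involve $y_S$ is thus wrong on at least half of $E_S$.

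A uniform subset of $[2r-1]$ has fewer than $r$ elements with probability $1/2$. Hence
\[
\sum_{S:\,\max S\ge2r}2^{-\max S}=\frac12-\tau,
\]
and each term of this sum is at most $4^{-r}$. Each competing model in the statement involves fewer than $4^k/32=4^r/8$ private elements. Its disagreement is therefore at least $\frac\tau2(\frac12-\tau-\frac18)$, which exceeds $1/100$ for large $k$.

$(iii)$ Take $m$ elements and one level $x_S$ for each $k$-subset $S$. The pair $(S,\emptyset)$ has probability $4^{-m}$, and only the level $x_S$ separates it. All $\binom mk\ge(m/k)^k$ levels must be kept.
\end{proof}

By $(i)$, the factor $2$ in the inequality of Corollary~\ref{cor:entropy} cannot be lowered. By $(ii)$, the base $4$ in Theorem~\ref{th:prune}$(iii)$ is optimal. By $(iii)$, so is the power $\lambda^k$ in Theorem~\ref{th:prune}$(ii)$.

\section{Orders of magnitude in an arbitrary $\theta$-additive model}\label{sec:scales}

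A general utility has no visible levels. Its parameters may decrease gradually, and large parameters may almost cancel and leave a small remainder. The natural substitute for the deciding level is the \emph{order of magnitude} $\lfloor\log_2|f(A)-f(B)|\rfloor$. Nothing need vanish exactly here, so Theorem~\ref{th:kraft} does not apply. A bound of the same form nevertheless holds.

\begin{theorem}\label{th:scales}
Let $f$ be a $k$-additive function with arbitrary real parameters, let $\varepsilon\in(0,1)$, and put $\lambda=\ln(1/\varepsilon)$. There is a set $J$ of at most
\[
10\,(112+6\lambda/k)^{4k}
\]
integers such that, for all but a fraction $\varepsilon$ of the pairs $(A,B)$, either $f(A)=f(B)$ or $\lfloor\log_2|f(A)-f(B)|\rfloor\in J$. The same holds for the values of any real polynomial of degree at most $k$ on $\{0,1\}^N$, in place of $\Delta f$.
\end{theorem}

We show that few orders of magnitude occur on a cube of small dimension, and that every frequent order of magnitude is likely to occur on a random such cube.

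\begin{lemma}\label{lem:few}
For $m\ge k$, the nonzero values of a real polynomial of degree at most $k$ on $\{0,1\}^m$ have at most $5(em/k)^{2k}$ distinct orders of magnitude.
\end{lemma}

\begin{proof}
Let $D\le(em/k)^k$ be the number of monomials of degree at most $k$. Suppose that $q$ orders of magnitude of the same parity occur, and choose one point for each. Sorted by absolute value, the values at these points satisfy $|y_i|>2|y_{i+1}|$. Their $2^q$ subset sums are therefore distinct.

The value at a point is a fixed linear form in its $D$ monomials, each equal to $0$ or $1$. A subset sum is thus determined by a vector in $\{0,\dots,q\}^D$, and $2^q\le(q+1)^D$. Since $\ln(1+q)\le\sqrt q$, we get $q\le D^2/(\ln2)^2$. The two parities together give at most $5D^2$ orders of magnitude.
\end{proof}

Choose a point $b\in\{0,1\}^N$ and a map $h:[N]\to[m]$, uniformly and independently. For $w\in\{0,1\}^m$, define $x(w)\in\{0,1\}^N$ by
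\[
x(w)_j=b_j\oplus w_{h(j)}.
\]
Each coordinate is equal to $w_{h(j)}$ or to $1-w_{h(j)}$, so this substitution does not increase degrees.

We use the small-set expansion theorem~\cite[Section~9.5]{ODonnell}: if $Y\subseteq\{0,1\}^N$ has uniform measure $p$ and $0\le\rho\le1$, the Fourier coefficients of its indicator satisfy
\begin{equation}\label{eq:sse}
\sum_S\rho^{|S|}\,\widehat{1_Y}(S)^2\le p^{2/(1+\rho)}.
\end{equation}

\begin{lemma}\label{lem:hit}
If $Y$ has uniform measure $p\ge e^{-u}$, then $x(w)\in Y$ for some $w$ with probability at least $\frac12e^{-2u^2/m}$.
\end{lemma}

\begin{proof}
Let $X$ be the fraction of the points $w$ with $x(w)\in Y$. Each $x(w)$ is uniform, so $\E X=p$.

If $w$ and $w'$ differ in $d$ coordinates, then $x(w')$ is obtained from $x(w)$ by flipping each coordinate independently with probability $d/m$. Put $\rho=1-2d/m$. By~\eqref{eq:sse} and the inequality $2/(1+|\rho|)\ge2-2|\rho|$,
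\[
\Pr[x(w)\in Y,\ x(w')\in Y]=\sum_S\rho^{|S|}\,\widehat{1_Y}(S)^2\le p^{2/(1+|\rho|)}\le p^2e^{2u|\rho|}.
\]
For independent uniform $w$ and $w'$, the number $\rho$ is the mean of $m$ independent uniform signs. Hence
\[
\E e^{2u|\rho|}\le2\cosh(2u/m)^m\le2e^{2u^2/m}.
\]
Thus $\E X^2\le2p^2e^{2u^2/m}$. The lemma follows from $\Pr[X>0]\ge(\E X)^2/\E X^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scales}]
Let $g$ be a real polynomial of degree at most $k$ on $\{0,1\}^N$, for instance $\Delta f$. Let $p_j$ be the measure of $Y_j=\{x:2^j\le|g(x)|<2^{j+1}\}$. For an integer $t\ge1$, let $K_t$ be the number of indices $j$ with $p_j\ge e^{-tk}$.

Take $u=tk$ and $m=t^2k$. By Lemma~\ref{lem:hit}, each of these $K_t$ sets meets the random cube with probability at least $\frac12e^{-2k}$. By Lemma~\ref{lem:few}, applied to $w\mapsto g(x(w))$, the cube never meets more than $5(et^2)^{2k}$ of them. Taking expectations gives
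\begin{equation}\label{eq:Kt}
K_t\le10\,(et)^{4k}.
\end{equation}

Put $t_0=40+\lceil2\lambda/k\rceil$ and $J=\{j:p_j\ge e^{-t_0k}\}$. Since $et_0\le112+6\lambda/k$, inequality~\eqref{eq:Kt} gives the stated bound on $|J|$.

Group the other indices with $p_j>0$ according to the integer $t\ge t_0$ for which $e^{-(t+1)k}\le p_j<e^{-tk}$. For $t\ge40$ we have $(e(t+1))^4\le e^{t/2}$. Therefore
\[
\sum_{j\notin J}p_j\le\sum_{t\ge t_0}K_{t+1}e^{-tk}
\le10\sum_{t\ge t_0}e^{-tk/2}
\le26\,e^{-t_0k/2}\le\varepsilon.\qedhere
\]
\end{proof}

\begin{remark}
The constants in Theorem~\ref{th:scales} are not optimal, but the form of the bound is. Represent the models of Proposition~\ref{prop:opt}$(ii)$ and $(iii)$ by the utility $\sum_i8^{-i}f_i$. In the first model, distinct sets $E_S$ have no order of magnitude in common. In the second, distinct pairs $(S,\emptyset)$ have distinct orders of magnitude. The same computations then give the lower bounds $4^k/32$ and $(m/k)^k$ on $|J|$.
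\end{remark}

\section{Consequences for robust ordinal regression}\label{sec:ror}

In robust ordinal regression, a conclusion is drawn only when every model compatible with the data supports it. We consider data made of indifference statements. Given $\theta$, a pair $(A,B)$ is \emph{necessarily indifferent} if $f(A)=f(B)$ for every $\theta$-additive function $f$ that satisfies the statements.

\subsection{How the inferred relation grows}

A sequence of statements can reduce the dimension of the space of compatible models up to $\card(\theta)$ times. Whatever the sequence, the inferred relation grows almost entirely in a few jumps.

\begin{proposition}
Let $\dg(\theta)\le k$, and fix any finite sequence of indifference statements. The step at which a uniform pair becomes necessarily indifferent, with ``never'' as a possible value, has entropy at most $2k$ bits. Moreover, for every $\varepsilon\in(0,1)$, there is a set of at most $6^k/\varepsilon$ steps such that the pairs inferred at all other steps form at most a fraction $\varepsilon$ of all pairs.
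\end{proposition}

\begin{proof}
Let $V_t$ be the vector space of $\theta$-additive functions that satisfy the first $t$ statements, for $0\le t\le T$. Let $Z_t$ be the set of pairs on which $\Delta f$ vanishes for all $f\in V_t$.

If $Z_t\ne Z_{t-1}$, then $V_{t-1}=V_t+\mathbb{R}f_t$ for some $f_t$. The polynomial $\Delta f_t$ vanishes on $Z_{t-1}$ and has no zero on $Z_t\setminus Z_{t-1}$. A real vector space is not a finite union of proper subspaces, so there is also $f_\infty\in V_T$ such that $\Delta f_\infty$ has no zero outside $Z_T$.

List the complement of $Z_T$, then the nonempty sets $Z_t\setminus Z_{t-1}$ by decreasing $t$, and finally $Z_0$. With the functions $\Delta f_\infty$, $\Delta f_t$ and $1$, they form a triangular system of degree at most $k$ that partitions the pairs. Apply Corollary~\ref{cor:entropy} and the proof of Theorem~\ref{th:prune}$(i)$.
\end{proof}

\subsection{Statements with errors}

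The treatment of errors is left as a research direction in~\cite{GOOS}. A cautious approach is to admit every model that violates few statements. Each admitted model then casts doubt on few pairs, but different models may do so on different pairs, and one might fear that no conclusion survives. For indifference statements, this does not happen.

\begin{theorem}\label{th:errors}
Let $E$ be any set of pairs declared indifferent, let $\mu$ be the uniform measure on all pairs, and let $0<\eta\le4^{-k}$. Call a $k$-additive function $f$ \emph{admissible} if
\[
\mu\{(A,B)\in E:f(A)\ne f(B)\}\le\eta.
\]
Let $E^*$ be the set of pairs of $E$ that are indifferent for every admissible function. Then
\[
\mu(E\setminus E^*)\le\eta\left(\frac{e\log_2(1/\eta)}k\right)^k.
\]
\end{theorem}

\begin{proof}
Choose finitely many admissible functions $f_1,\dots,f_L$ such that each pair of $E\setminus E^*$ is separated by one of them. Let $Y_i$ be the set of pairs of $E$ that $f_i$ is the first to separate. These sets partition $E\setminus E^*$, have measure at most $\eta$, and form a triangular system with the functions $\Delta f_i$. By Theorem~\ref{th:kraft},
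\[
\mu(E\setminus E^*)\le\eta^{1-\alpha}\sum_i\mu(Y_i)^\alpha\le\eta^{1-\alpha}(2^\alpha-1)^{-k}.
\]
Put $m=\log_2(1/\eta)\ge2k$, and choose $\alpha\in(0,1]$ with $2^\alpha=m/(m-k)$. The right-hand side becomes
\[
\eta\Bigl(1+\frac k{m-k}\Bigr)^{m-k}\Bigl(\frac mk\Bigr)^k\le\eta\Bigl(\frac{em}k\Bigr)^k.\qedhere
\]
\end{proof}

For fixed $k$, unanimity among all admissible models thus loses only a polylogarithmic factor more than a single admissible model may lose. The parameter set is not assumed to be known or sparse, and the bound does not depend on $n$. Since it is measured among all pairs, it is informative when $E$ is not too small, as when the DM sorts all subsets into a few rating classes.

\section{Conclusion}

Under the uniform distribution, the degree of the interactions bounds the number of priority levels that matter in a preference over subsets. The bound comes from a single sharp inequality, valid over every field, which also gives the optimal growth rates for the compression of polynomial decision lists. For arbitrary real parameters, the degree bounds the number of relevant orders of magnitude in a similar way.

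Two questions remain open. The first is whether the sharp constants of Theorem~\ref{th:prune} extend to Theorem~\ref{th:scales}, and in particular whether $4^{k+o(k)}$ orders of magnitude always suffice for fixed $\varepsilon$. The second concerns Section~\ref{sec:ror}, which is restricted to indifference statements. Strict preferences define a cone of models instead of a vector space, and our argument gives no bound for the strict dominance relation of~\cite{GOOS}.

\end{document}
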